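\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amsfonts}

\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{\LARGE \bf Remote Estimation of a Laplace Source in Gamma Noise:\\
A Counterexample, and a Short Proof for Affine Decoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit a problem of Gao, Akyol, and Ba\c{s}ar, in which a sensor pays for each sample of a Laplace source that it sends over a power-constrained channel with matched gamma noise. Their main theorem asserts that, under symmetric threshold scheduling, a certain piecewise affine encoder and decoder are jointly optimal. We show that this cannot be proved at full strength, because it is false for all parameter values of their model: reversing the encoder's sign and using a quadratic decoder lowers the cost. The assertion becomes true if the decoder is required to be piecewise affine, with the encoder left free, and we prove this by completing one square. The same computation gives optimality over a finite horizon among all strategies, with or without memory, whose decoder is piecewise affine and returns zero when nothing is sent. Their threshold formula is correct for their code and follows from a pointwise comparison. For unrestricted codes, the best one-stage symmetric threshold is strictly smaller.
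\end{abstract}

\section{Introduction}

A battery-powered sensor in a monitoring network or a networked control system can rarely afford to report every measurement \cite{Hespanha07}. It has to select the measurements worth sending, and the remote estimator has to make do with these and with what it can infer from silence. The schedule and the estimator should therefore be designed together. If the link is noisy, an encoder has to be designed as well.

For a noiseless link, Imer and Ba\c{s}ar \cite{Imer10} treated a fixed budget of transmissions, Lipsa and Martins \cite{Lipsa11} a price per transmission, and Nayyar \emph{et al.} \cite{Nayyar13} a sensor that harvests energy. Gao, Akyol, and Ba\c{s}ar \cite{Gao15} added channel noise. For a Laplace source and gamma noise, they concluded that a piecewise affine code is jointly optimal under symmetric threshold scheduling. Their proof invokes a matching theorem of Akyol \emph{et al.} \cite{Akyol14}, and the conclusion is used again in \cite{GaoHard}. The closest later work that we know is \cite{Gao16}. It prescribes a piecewise affine encoder and decoder and, under further technical assumptions, derives the threshold structure for even log-concave sources from a regularity theorem for quantizers.

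This paper began as an attempt to simplify the proof of joint optimality in \cite{Gao15}. That goal cannot be met as it stands, since the statement is false. With exponential noise, for instance, a different code of the same power halves the error on the transmitted samples. We give a counterexample for every choice of the parameters; we have not found one in the literature. We also prove the statement for piecewise affine decoders and arbitrary encoders, and the counterexample shows that ``affine'' cannot be relaxed even to ``quadratic.'' The proofs use no matching theorem, characteristic functions, variational calculus, or quantizer theory.

\section{Problem Formulation}

\subsection{System Model}

The model is that of \cite{Gao15}. For $t=1,\ldots,T$, the source samples $X_t$ have density $\frac{\lambda}{2}e^{-\lambda|x|}$, and the noise samples $V_t$ have the gamma distribution with shape $k>0$ and scale $\theta$. All these variables are independent.

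Having seen $X_t$, the sensor chooses $U_t\in\{0,1\}$. If $U_t=1$, it pays $c>0$ and passes $\tilde X_t=X_t$ to the encoder, which produces $Y_t\in\mathbb{R}$. The decoder then receives
\[
\tilde Y_t=Y_t+V_t,\qquad S_t=\sgn(X_t).
\]
If $U_t=0$, then $\tilde X_t,Y_t,\tilde Y_t,S_t$ all equal a silence symbol $\epsilon$. In both cases the decoder outputs an estimate $\hat X_t$. The power constraint is $\E[Y_t^2\mid U_t=1]\le P_T$ for each $t$.

\subsection{Decision Strategies}

A strategy consists of Borel maps
\begin{gather*}
U_t=f_t(X_{1:t},U_{1:t-1}),\qquad Y_t=g_t(\tilde X_{1:t},Y_{1:t-1}),\\
\hat X_t=h_t(\tilde Y_{1:t},S_{1:t}).
\end{gather*}
It is \emph{memoryless and stationary} if $U_t=f(X_t)$, $Y_t=g(\tilde X_t)$, and $\hat X_t=h(\tilde Y_t,S_t)$ for a single triple $(f,g,h)$.

We call the decoder \emph{piecewise affine} if, when $U_t=1$, the estimate is affine in $\tilde Y_t$, with coefficients that may depend on $S_{1:t}$ and $\tilde Y_{1:t-1}$. We call the scheduler \emph{even} if each $f_t$ is an even function of $X_t$ when its other arguments are fixed.

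\subsection{Assumptions on the Parameters}

As in \cite{Gao15}, we assume throughout that $\theta=\sqrt{P_T}$. Multiply $X_t$ and $\hat X_t$ by $\lambda$, divide $Y_t$ and $V_t$ by $\theta$, and replace $c$ by $\lambda^2c$. This multiplies all costs by $\lambda^2$, so without loss of generality
\[
\lambda=\theta=P_T=1.
\]
We write
\[
N_t=V_t-k,\qquad m=\frac{k}{k+1},\qquad \mu=\frac{k}{(k+1)^2}.
\]
Then $N_t$ has mean $0$ and variance $k$, and
\begin{equation}\label{eq:mu}
\mu k=m^2,\qquad \mu(k+1)=m.
\end{equation}
In the original units the distortion $m$ reads $k/((k+1)\lambda^2)$, which is the constant $m$ of \cite{Gao15}.

\subsection{Optimization Problem}

A strategy is \emph{admissible} if it meets the power constraint, which now reads
\begin{equation}\label{eq:power}
\E[U_t(Y_t^2-1)]\le0,\qquad t=1,\ldots,T.
\end{equation}
The product is taken to be $0$ when $U_t=0$. The problem is to minimize, over admissible strategies,
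\[
J=\sum_{t=1}^T\E\big[cU_t+(X_t-\hat X_t)^2\big].
\]
For a single stage we omit $t$ and denote the cost by $J(f,g,h)$. By the \emph{distortion} of a pair $(g,h)$ we mean $\E[(X-\hat X)^2\mid U=1]$.

\section{Prior Work}

For $\beta\ge0$, the policies proposed in \cite{Gao15} are, in our units,
\begin{gather*}
f_\beta(x)=\ind_{\{|x|>\beta\}},\qquad g_\beta(x)=|x|-\beta-1,\\
h_\beta(\tilde y,s)=s\Big(\beta+\frac{\tilde y+1}{k+1}\Big),\qquad h_\beta(\epsilon,\epsilon)=0.
\end{gather*}
Theorems 2, 3, and 4 of that paper make the following three claims.
\begin{itemize}
\item[(A)] The optimum is attained by a memoryless and stationary strategy.
\item[(B)] Given $f_\beta$, the pair $(g_\beta,h_\beta)$ is optimal among all admissible pairs.
\item[(C)] The cost $J(f_\beta,g_\beta,h_\beta)$ has the unique minimizer $\beta^*=\sqrt{c+m}$.
\end{itemize}

The central claim is (B). It is deduced from the following assertion of \cite{Akyol14}, quoted as Theorem 1 in \cite{Gao15}. For a centered source and independent centered noise, the optimal encoder and decoder are linear if and only if the characteristic functions satisfy
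\begin{equation}\label{eq:match}
F_{\rm source}(\alpha\omega)=F_{\rm noise}^{\gamma}(\omega),
\end{equation}
where $\alpha^2=P_T/\sigma_{\rm source}^2$ and $\gamma=P_T/\sigma_{\rm noise}^2$. We do not use this assertion, and Remark~\ref{rem:match} shows that its ``if'' part fails.

We need two lemmas. The first is classical. Its first part underlies \cite{Gao15}, as it does the quantization of Laplace sources in \cite{Sullivan96}.

\begin{lemma}\label{lem:overshoot}
Let $\beta\ge0$ and $Z=|X|-\beta$. Conditionally on $|X|>\beta$, the following hold.
\begin{enumerate}
\item $S$, $Z$, and $V$ are independent, $S$ is uniform on $\{\pm1\}$, and $Z$ is exponential with mean $1$.
\item $\E[Z\mid Z+V]=(Z+V)/(k+1)$, and this estimate has mean squared error $m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part 1 follows from $\frac12e^{-(\beta+z)}=e^{-\beta}\cdot\frac12\cdot e^{-z}$. The density of $(V,Z+V)$ is proportional to $v^{k-1}e^{-u}$ on $0<v<u$. Given $Z+V=u$, therefore, $V$ has mean $ku/(k+1)$ and $Z$ has mean $u/(k+1)$. The error is $(k(Z-1)-N)/(k+1)$, whose second moment is $(k^2+k)/(k+1)^2=m$.
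\end{proof}

Under $(f_\beta,g_\beta,h_\beta)$, a transmission gives $Y=Z-1$ and $\tilde Y+1=Z+V$. The pair thus has power $1$ and distortion $m$, and
\begin{equation}\label{eq:cost}
J(f_\beta,g_\beta,h_\beta)=\Phi_m(\beta),
\end{equation}
where, for $d\ge0$,
\[
\Phi_d(\beta)=\E\big[X^2\ind_{\{|X|\le\beta\}}+(c+d)\ind_{\{|X|>\beta\}}\big].
\]

The second lemma takes the place of the matching theorem. It puts a price $\mu$ on power and minimizes over the channel input separately for each source value. The underlying observation, that the best encoder for a linear decoder is linear, is known; see \cite{Akyol14}.

\begin{lemma}\label{lem:square}
Let $R$ be exponential with mean $1$. For any $a,b\in\mathbb{R}$ there is a quadratic polynomial $q$ such that:
\begin{enumerate}
\item for all $r\ge0$ and $y\in\mathbb{R}$,
\[
\E\big[(r-b-a(y+N))^2\big]+\mu(y^2-1)\ge q(r);
\]
\item $\E[q(R)\mid R>\tau]\ge m$ for all $\tau\ge0$;
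\item $r^2-q(r)$ is nondecreasing on $[0,\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $w=\mu/(\mu+a^2)\in(0,1]$, $b^+=\max\{b,0\}$, and
\[
q(r)=w(r-b^+)^2+\frac{m^2}{w}-m.
\]
The left side in part 1 is $(r-b-ay)^2+\mu y^2+a^2k-\mu$. Completing the square in $y$ turns it into
\[
w(r-b)^2+(\mu+a^2)\Big(y-\frac{a(r-b)}{\mu+a^2}\Big)^2+a^2k-\mu.
\]
By \eqref{eq:mu}, $a^2k-\mu=m^2/w-m$. Also $(r-b)^2\ge(r-b^+)^2$ for $r\ge0$. This proves part 1.

Given $R>\tau$, the variance of $R$ is $1$, so
\[
\E[q(R)\mid R>\tau]\ge w+\frac{m^2}{w}-m\ge m.
\]
Finally, $r^2-q(r)$ equals $(1-w)r^2+2wb^+r$ plus a constant.
\end{proof}

A one-stage piecewise affine decoder can be written as
\[
h(\tilde y,s)=s\big(b_s+a_s(\tilde y-k)\big),\qquad s=\pm1.
\]
Let $q_s$ be the polynomial for $(a_s,b_s)$. By part 1, whatever the encoder,
\begin{equation}\label{eq:key}
\E\big[(X-\hat X)^2+\mu(Y^2-1)\mid X\big]\ge q_S(|X|)
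\end{equation}
on the event $U=1$.

\section{Main Results}

We take up claims (A), (B), and (C) in turn. Let $I_t=(X_{1:t-1},V_{1:t-1})$ denote the past at time $t$.

\begin{theorem}\label{thm:horizon}
Let the horizon $T$ be arbitrary.
\begin{enumerate}
\item Suppose a strategy meets the power constraint conditionally on the past, that is, $\E[U_t(Y_t^2-1)\mid I_t]\le0$ almost surely for each $t$. Then some admissible memoryless and stationary strategy costs no more.
\item Consider the admissible strategies that have a piecewise affine decoder, and in which either the decoder returns $0$ on silence or the scheduler is even. Over this class,
\[
\min J=T\,\E\min\{X^2,c+m\},
\]
and the minimum is attained by using $(f_{\beta^*},g_{\beta^*},h_{\beta^*})$ at every stage, where $\beta^*=\sqrt{c+m}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The past $I_t$ determines all earlier messages and is independent of $(X_t,V_t)$. Fixing its value therefore turns $(f_t,g_t,h_t)$ into a one-stage triple.

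For part 1 we may assume $J<\infty$. Choose a stage with expected cost at most $J/T$. With positive probability its conditional cost given $I_t$ is also at most $J/T$. Choose such a value of $I_t$ at which the conditional constraint holds, and use the resulting triple at every stage.

For part 2, fix $t$ and the value of $I_t$, and put
\[
L=cU+(X-\hat X)^2+\mu U(Y^2-1).
\]
We claim that $\E L\ge\E\min\{X^2,c+m\}$. If the scheduler is even, then $\E[(1-U)X]=0$, so changing the estimate on silence to $0$ does not increase $\E L$. In both cases, then, we may assume that $L=X^2$ when $U=0$.

The variable $R=|X|$ is exponential with mean $1$ and independent of $\sgn(X)$. By \eqref{eq:key},
\[
\E L\ge\frac12\sum_{s=\pm1}\E\min\{R^2,c+q_s(R)\}.
\]
By part 3 of Lemma~\ref{lem:square}, the event $B=\{R^2>c+q_s(R)\}$ is, up to a null set, either empty or of the form $\{R>\tau\}$. Part 2 of that lemma gives
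\begin{align*}
\E\min\{R^2,c+q_s(R)\}
&=\E\big[R^2\ind_{B^c}+(c+q_s(R))\ind_B\big]\\
&\ge\E\big[R^2\ind_{B^c}+(c+m)\ind_B\big]\\
&\ge\E\min\{R^2,c+m\},
\end{align*}
which proves the claim.

Now average over $I_t$ and sum over $t$. The terms containing $\mu$ have nonpositive mean by \eqref{eq:power}, so $J\ge T\,\E\min\{X^2,c+m\}$. The right side equals $T\Phi_m(\beta^*)$, which is attained by \eqref{eq:cost}.
\end{proof}

\begin{remark}\label{rem:A}
Under the averaged constraint \eqref{eq:power}, the past can serve as a shared coin for spending more power on some occasions and less on others. The argument for (A) in \cite{Gao15} does not address this possibility. Part 1 excludes it by hypothesis, and part 2 shows that it does not help within the stated class. We neither prove nor refute (A) for unrestricted strategies under \eqref{eq:power}.
\end{remark}

\begin{theorem}\label{thm:code}
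Consider one stage with scheduler $f_\beta$, for any $\beta\ge0$ and $k>0$.
\begin{enumerate}
\item The pair $(g_\beta,h_\beta)$ is jointly optimal among admissible pairs with an arbitrary encoder and a piecewise affine decoder.
\item Given the encoder $g_\beta$, the decoder $h_\beta$ is optimal among all decoders.
\item Claim (B) is false. The encoder $-g_\beta$ is admissible, and with a decoder that is quadratic in $\tilde Y$ for each sign and returns $0$ on silence, it achieves the distortion
\begin{equation}\label{eq:gain}
m-\frac{16m^2}{3(k+1)(k+3)}<m.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
By symmetry, the best estimate on silence is $0$. With that estimate, a pair of distortion $d$ costs $\Phi_d(\beta)$, which is strictly increasing in $d$. It is therefore enough to compare distortions, and we condition on $|X|>\beta$ throughout.

For part 1, take expectations in \eqref{eq:key}. The power constraint and part 2 of Lemma~\ref{lem:square} give
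\[
\E[(X-\hat X)^2]\ge\E[q_S(|X|)]\ge m,
\]
and $(g_\beta,h_\beta)$ has distortion $m$.

For part 2, Lemma~\ref{lem:overshoot} shows that $h_\beta(\tilde Y,S)=\E[X\mid\tilde Y,S]$ under $g_\beta$.

For part 3, put $A=Z-1$ and send $Y=-A$, which has power $1$. The decoder knows $W=\tilde Y-k=N-A$. For a constant $\delta$, let
\[
\hat X=S\Big(\beta+1-\frac{W}{k+1}+\delta W^2\Big).
\]
Since $X=S(\beta+1+A)$,
\[
X-\hat X=S(\Delta-\delta W^2),\qquad \Delta=\frac{kA+N}{k+1}.
\]
The variables $A$ and $N$ are independent and centered. The second, third, and fourth moments of $N$ are $k$, $2k$, and $3k^2+6k$. Those of $A$ are $1$, $2$, and $9$. Hence $\E[\Delta^2]=m$ and
\begin{align*}
\E[\Delta W^2]&=\frac{k\E[A^3]+\E[N^3]}{k+1}=4m,\\
\E[W^4]&=(3k^2+6k)+6k+9=3(k+1)(k+3).
\end{align*}
The distortion is therefore
\[
m-8m\delta+3(k+1)(k+3)\delta^2.
\]
Taking $\delta=4m/(3(k+1)(k+3))$ gives \eqref{eq:gain}.
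\end{proof}

\begin{remark}
For $k=1$ the failure of (B) can be seen without any moment computation. Send $Y=1-Z$, so that $1-\tilde Y=Z-V$, and decode by
\[
\hat X=S\big(\beta+\max\{1-\tilde Y,0\}+\tfrac12\big).
\]
The error is $S(\min\{Z,V\}-\frac12)$. Since $\min\{Z,V\}$ is exponential with mean $\frac12$, the distortion is $\frac14$, whereas $m=\frac12$.
\end{remark}

\begin{remark}\label{rem:match}
The source $A$ and the noise $N$ satisfy \eqref{eq:match} with $\alpha=1$ and $\gamma=1/k$, because $F_N=F_A^k$. By Lemma~\ref{lem:square} with $\tau=0$, every linear code of power at most $1$ for them has distortion at least $m$. The code above does better, so \eqref{eq:match} is not sufficient for joint optimality. The sufficiency argument in the arXiv version of \cite{Akyol14} (Section III-B) works with increasing maps, while our encoder is decreasing in $A$. We make no claim about the problem restricted to increasing encoders.

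The example is explained by the theory of linear estimation in \cite{Akyol12}, where matching characterizes linearity of the conditional mean for a \emph{fixed} channel input. Reversing the sign of a skewed input leaves the best linear error unchanged but destroys the match, so a nonlinear decoder gains. Detecting the gain by correlating the error with powers of the output is a standard device, used in \cite{Akyol12} and \cite{Guo11}.
\end{remark}

It remains to choose the threshold. The argument is the nearest-neighbor comparison familiar from quantization \cite{Lloyd82}.

\begin{theorem}\label{thm:threshold}
Consider one stage, with the sensor restricted to the policies $f_\beta$.
\begin{enumerate}
\item Claim (C) holds: $\beta^*=\sqrt{c+m}$ is the unique minimizer of $J(f_\beta,g_\beta,h_\beta)$.
\item The infimum $m_*$ of the distortion over all admissible pairs does not depend on $\beta$, and $m_*<m$. The function $\beta\mapsto\inf_{g,h}J(f_\beta,g,h)$, with the infimum over admissible pairs, has the unique minimizer $\sqrt{c+m_*}<\beta^*$.
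\end{enumerate}
\end{theorem}

\begin{proof}
For $d\ge0$, the integrand of $\Phi_d(\beta)$ is at least $\min\{X^2,c+d\}$. Equality holds everywhere if $\beta=\sqrt{c+d}$. Otherwise the inequality is strict whenever $|X|$ lies strictly between $\beta$ and $\sqrt{c+d}$, an event of positive probability. Thus $\sqrt{c+d}$ is the unique minimizer of $\Phi_d$, and \eqref{eq:cost} gives part 1.

On $\{|X|>\beta\}$, the pairs $(g,h)$ are exactly those of the form $Y=G(Z,S)$, $\hat X=S(\beta+H(\tilde Y,S))$ with $G,H$ Borel. The power and the distortion depend only on $G$, $H$, and the conditional law of $(S,Z,V)$. By Lemma~\ref{lem:overshoot}, this law does not depend on $\beta$, so neither does $m_*$. Consequently $\inf_{g,h}J(f_\beta,g,h)=\Phi_{m_*}(\beta)$. Since $m_*<m$ by \eqref{eq:gain}, part 2 follows.
\end{proof}

\section{Conclusions}

Under symmetric threshold scheduling, the piecewise affine code of \cite{Gao15} cannot be improved by changing the encoder alone, by changing the decoder alone, or by changing both while keeping the decoder piecewise affine. It is nevertheless never jointly optimal in that model. The threshold $\sqrt{c+m}$ is right for this code and too large for unrestricted codes. We have not determined the value of $m_*$ or a code attaining it, and we leave open whether memory helps unrestricted strategies under the averaged power constraint.

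\end{document}
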